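# The Cost of an Unknown Horizon in Risk-Averse Control on Positive Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a risk-averse controller loses against the optimal $N$-stage entropic cost when it is not told the horizon $N$. For problems on proper cones with affine value functions and a continuous Bellman recursion with a fixed point, Al Ahdab and Leth showed that the stationary optimal policy loses $o(N)$. They improved this to $O(1)$ for cost-observable problems with a nonpositive risk parameter. We show that no general improvement is possible under risk aversion. For every sublinear rate, we construct a scalar cost-observable problem with a unique fixed point in which every horizon-independent policy exceeds that rate infinitely often.

We also determine the leading-order loss for $p$ independent copies of a linear-exponential-quadratic-Gaussian system with positive-definite weights and noise covariance, at a critical risk parameter $\theta$ where the exponentially tilted closed loop has one simple marginal mode. Let $d=p$ for a real mode and $d=2p$ for a complex pair. For an explicit $\kappa\ge0$, the stationary policy loses $(d/2)(\kappa/\theta)\log N+O(1)$, whereas the infimum of the coefficient of $\log N$ over all policies is $\min\{d/2,1\}\kappa/\theta$. From the zero initial state, neither linear nor decentralized policies improve on the stationary coefficient. Thus, for $d\ge3$ and $\kappa>0$, it pays to couple independent systems through nonlinear feedback.

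## I. Introduction

Linear-exponential-quadratic-Gaussian (LEQG) control is one of the few risk-sensitive problems that can be solved explicitly [2], [3], and it is closely tied to $H_\infty$ control [4]. Building on the deterministic theory in [5], Al Ahdab and Leth [1] related it to a larger class of problems on proper cones. In this class, the value functions are affine, and the smallest fixed point of a finite-dimensional recursion gives a stationary policy with optimal time-average cost.

A stationary policy can be used without knowing when operation will stop. The price is its suboptimality gap against the optimal $N$-stage policy. This gap is $o(N)$ for every risk parameter $\theta$ [1, Remark III.20], and it is bounded for $\theta\le0$ under cost observability [1, Theorem IV.5]. This leaves two questions for $\theta>0$. How large can the gap be? And can it be reduced by a time-varying, nonlinear, or history-dependent policy that still does not know $N$?

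Several established ideas enter our answers. Exponential tilting by the relative value function, and the role of recurrence of the tilted process, are central in ergodic risk-sensitive control [6], [7]. Changes of measure penalized by relative entropy are also standard [8]. Riccati recursions with modes on the unit circle are a classical subject [9], and our analysis of the stationary policy is a computation of that kind. The cost of an unknown horizon has been studied in online learning [10], [11]. As in [11], we design a discrete-time strategy from a potential suggested by the backward heat equation, a device related to the martingales of [12]. To our knowledge, these works do not give the gaps obtained here.

The mechanism in the LEQG case is as follows. At a critical risk parameter, the tilted system contains a $d$-dimensional random walk, and the $N$-stage cost is dominated by paths that are near the origin at time $N$. Departing from the stationary policy amounts to betting on this event. A controller that does not know $N$ must bet on all possible times at once. Such a bet gains almost nothing if the walk is recurrent, but it is valuable if the walk is transient.

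The contributions are the following.

(i) For critical LEQG problems with one simple marginal mode (Assumption III.1), we compute the logarithmic gap of the stationary policy (Theorem IV.2).

(ii) Under the same assumption, we prove a lower bound for every policy, valid outside a set of horizons of density zero (Theorem IV.4). We approach its coefficient arbitrarily closely (Theorem IV.7). From the zero initial state, linear and decentralized policies do not improve on the stationary coefficient (Corollary IV.5).

(iii) We show that the $o(N)$ bound of [1] is best possible in its general setting, even on the half-line, with one-step cost observability, a unique fixed point, and arbitrary policies (Theorem V.3).

## II. Notation and Preliminaries

For real matrices, $\langle y,y'\rangle:=\operatorname{tr}(y^\top y')$ and $|y|^2:=\langle y,y\rangle$. We write $\|\cdot\|$ for the operator norm, $\succeq$ for the positive-semidefinite (PSD) order, $h^*$ for the conjugate transpose, and $a_+:=\max\{a,0\}$. The positive constants $c,C$ may change from line to line. They may depend on the model, the initial state, and parameters fixed earlier in an argument, but not on time or the horizon. A set of integers has density zero if it has $o(n)$ elements in $[1,n]$.

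Throughout, $\theta>0$ and $\mathcal R_\theta(Y):=\theta^{-1}\log\mathbb E e^{\theta Y}$.

For a matrix $\mu$ with $p$ columns, $\mathcal N(\mu,P)$ is the Gaussian law with mean $\mu$ and independent columns of covariance $P$. If $y\sim\mathcal N(\mu,P)$ and $E\succeq0$, then
$$
\mathbb E e^{-\langle y,Ey\rangle/2}=\det(I+PE)^{-p/2}\exp\left(-\tfrac12\langle\mu,(I+EP)^{-1}E\mu\rangle\right).\tag{1}
$$

Ville's inequality [13] states that a nonnegative martingale with $L_0=1$ satisfies $\mathbb P(\sup_tL_t\ge a)\le1/a$ for every $a>0$.

Finally, let $\Omega=\pm1$ and $d_0=1$, or let $\Omega$ be a planar rotation with nonreal eigenvalues and $d_0=2$. For a fixed symmetric $d_0\times d_0$ matrix $D$,
$$
\sum_{j=i}^{i+k-1}\Omega^jD\Omega^{-j}=k\,\frac{\operatorname{tr}D}{d_0}I+O(1),\tag{2}
$$
uniformly in $i\in\mathbb Z$ and $k\ge0$. Indeed, for $d_0=2$, conjugation rotates the traceless part of $D$ by twice the angle of $\Omega$.

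## III. Problem Formulation

### A. Problem Setup and the Suboptimality Gap

Consider a controlled Markov process with stage cost $\ell(x,u)\ge0$. A *policy* $\pi$ is an infinite sequence of Borel maps assigning an admissible input $u_t$ to each history $(x_0,\dots,x_t)$. For $x_0=x$, define
$$
S_N:=\sum_{t<N}\ell(x_t,u_t),\qquad J_N^\pi(x):=\mathcal R_\theta(S_N),\qquad J_N(x):=\inf_\pi J_N^\pi(x).
$$
We study the gap
$$
\Delta_N^\pi(x):=J_N^\pi(x)-J_N(x)\in[0,\infty]
$$
as $N\to\infty$ with $\pi$ fixed. The minimizer defining $J_N$ may depend on $N$. Backward induction over the last $k$ stages, conditionally on the history, gives
$$
J_{t+k}^\pi(x)\ge\mathcal R_\theta\big(S_t+J_k(x_t)\big).\tag{3}
$$

In [1], the state lies in a proper cone $\mathcal X$, and the *affine Bellman property*
$$
\min_u\mathcal R_\theta\big(\ell(x,u)+\lambda^\top x_{t+1}\mid x_t=x,\,u_t=u\big)=\Gamma_\theta(\lambda)+\Phi_\theta(\lambda)^\top x
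$$
holds on the set $\mathcal D_\theta$ of $\lambda\in\mathcal X^*$ for which the left side is finite for all $x$.

Suppose that $\Phi_\theta$ and $\Gamma_\theta$ are continuous and that $\Phi_\theta$ has a fixed point in $\mathcal D_\theta$. By [1, Proposition III.13 and Theorem III.16],
$$
J_N(x)=c_N+\lambda_N^\top x,\qquad\lambda_{k+1}=\Phi_\theta(\lambda_k),\quad\lambda_0=0,\qquad c_N=\sum_{k<N}\Gamma_\theta(\lambda_k),
$$
and $\lambda_k$ increases to the smallest fixed point $\lambda_\star$. With $\rho_\star:=\Gamma_\theta(\lambda_\star)$, the stationary policy $\pi_\star$ attaining the minimum at $\lambda_\star$ satisfies
$$
J_N^{\pi_\star}(x)\le N\rho_\star+\lambda_\star^\top x.\tag{4}
$$

### B. LEQG at a Critical Risk Parameter

Consider $p\ge1$ copies of a linear system, arranged as the columns of $y_t\in\mathbb R^{n_x\times p}$ and $u_t\in\mathbb R^{n_u\times p}$:
$$
y_{t+1}=Ay_t+Bu_t+w_t,\qquad\ell(y,u)=\langle y,Qy\rangle+\langle u,Ru\rangle.
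$$
Here the $w_t\sim\mathcal N(0,\Sigma)$ are independent, and $Q,R,\Sigma\succ0$. For $p=1$, this is the usual LEQG problem. The lift $X=yy^\top$ gives the Wishart example with $p$ degrees of freedom in [1, Sec. VI-A].

On $\mathcal D_\theta=\{\Lambda\succeq0:2\theta\Lambda\prec\Sigma^{-1}\}$, writing $\hat\Lambda=\Lambda(I-2\theta\Sigma\Lambda)^{-1}$, we have
$$
\begin{aligned}
\Phi_\theta(\Lambda)&=Q+A^\top\hat\Lambda A-A^\top\hat\Lambda B(R+B^\top\hat\Lambda B)^{-1}B^\top\hat\Lambda A,\\
\Gamma_\theta(\Lambda)&=-\tfrac p{2\theta}\log\det(I-2\theta\Sigma\Lambda).
\end{aligned}
$$
If a fixed point exists in $\mathcal D_\theta$, then $J_N(y)=c_N+\langle y,\Lambda_Ny\rangle$ with $\Lambda_N\uparrow\Lambda_\star\succeq Q$. In that case, define
$$
T=(I-2\theta\Sigma\Lambda_\star)^{-1},\qquad M=R+B^\top\Lambda_\star TB,\qquad K=M^{-1}B^\top\Lambda_\star TA,
$$
$$
F=T(A-BK),\qquad G=TB(2\theta M)^{-1/2},\qquad H=(T\Sigma)^{1/2}.
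$$
The stationary policy $\pi_\star$ is $u_t=-Ky_t$.

**Assumption III.1 (One simple marginal mode).** The map $\Phi_\theta$ has a fixed point in $\mathcal D_\theta$. The matrix $F$ has an algebraically simple eigenvalue $\omega$ with $|\omega|=1$, and all its eigenvalues other than $\omega,\bar\omega$ lie in the open unit disk.

This assumption describes a boundary case. By (8) below, the derivative of $\Phi_\theta$ at $\Lambda_\star$ is $E\mapsto F^\top EF$. If $F$ is Schur stable, the implicit function theorem therefore continues the fixed point to larger $\theta$. Assumption III.1 is the simplest way for this stability to fail. Section VI gives explicit instances.

Let $h^*F=\omega h^*$ with $h\ne0$. Set $d_0=1$ if $\omega$ is real and $d_0=2$ otherwise, and define
$$
d:=pd_0,\qquad b:=\frac{h^*GG^\top h}{h^*HH^\top h},\qquad\kappa:=\frac b{1-b},\qquad\kappa_\star:=\min\{d/2,1\}\,\kappa.
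$$
The ratio $b$ compares the effects of the input and the noise on the marginal mode. We show below that $b<1$.

## IV. The Gap in Critical LEQG Problems

Assumption III.1 holds throughout this section. A linear change of state coordinates affects neither $b$ nor the gaps. We may therefore take $F=\operatorname{diag}(\Omega,F_s)$, with $\Omega$ as in (2) and $\|F_s\|<1$. Let $W=[I_{d_0}\ \ 0]$. After scaling the first block,
$$
\operatorname{tr}(WHH^\top W^\top)=d_0,\qquad\operatorname{tr}(WGG^\top W^\top)=bd_0.\tag{5}
$$

### A. The Tilted System and the Stationary Policy

Define
$$
v_t:=(2\theta M)^{1/2}(u_t+Ky_t),\qquad E_k:=2\theta(\Lambda_\star-\Lambda_k),
$$
$$
Z_N^\pi:=\exp\big(\theta[J_N^\pi(y_0)-N\rho_\star-\langle y_0,\Lambda_\star y_0\rangle]\big).
$$
Then $E_0\succ0$ and $E_k\downarrow0$. Choosing $u_t$ is equivalent to choosing $v_t$, and $\pi_\star$ corresponds to $v_t=0$. Let $\widetilde{\mathbb E}$ denote expectation when $\pi$ is applied to the *tilted system*
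$$
y_{t+1}=Fy_t+Gv_t+H\xi_t,\tag{6}
$$
where the $\xi_t\sim\mathcal N(0,I)$ are independent.

**Lemma IV.1.** For every policy and all $N,k\ge0$,
$$
Z_{N+k}^\pi\ge e^{\theta(c_k-k\rho_\star)}\,\widetilde{\mathbb E}\exp\Big(\tfrac12\sum_{t<N}|v_t|^2-\tfrac12\langle y_N,E_ky_N\rangle\Big),\tag{7}
$$
with equality for $k=0$. Moreover, with $D:=HH^\top-GG^\top$, for all large $k$,
$$
\begin{aligned}
E_{k+1}&=F^\top(I+E_kD)^{-1}E_kF,\\
\theta\big(\rho_\star-\Gamma_\theta(\Lambda_k)\big)&=\tfrac p2\log\det(I+HH^\top E_k).
\end{aligned}\tag{8}
$$

*Proof.* Let $\mu=Ay+Bu$. Completing the square gives the identity of measures
$$
e^{\theta\langle y',\Lambda_\star y'\rangle}\mathcal N(\mu,\Sigma)(dy')=e^{\theta\rho_\star+\theta\langle\mu,\Lambda_\star T\mu\rangle}\mathcal N(T\mu,T\Sigma)(dy').
$$
Here $T\mu=Fy+Gv$. The fixed-point equation gives
$$
\theta\ell(y,u)+\theta\langle\mu,\Lambda_\star T\mu\rangle=\theta\langle y,\Lambda_\star y\rangle+\tfrac12|v|^2.
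$$
Multiplying these identities over $N$ stages and using (3) proves (7).

The same identities turn the one-stage Bellman equation into
$$
e^{\theta(\Gamma_\theta(\Lambda_k)-\rho_\star)}e^{-\langle y,E_{k+1}y\rangle/2}=\min_ve^{|v|^2/2}\,\mathbb E e^{-\langle y',E_ky'\rangle/2},
$$
where $y'\sim\mathcal N(Fy+Gv,HH^\top)$. Evaluate the expectation by (1). For small $E_k$, the exponent is strictly convex in $v$, and minimizing it gives (8). ∎

**Theorem IV.2.** Under Assumption III.1, $b<1$, and for every initial state,
$$
\theta\Delta_N^{\pi_\star}(y_0)=\tfrac d2\kappa\log N+O(1).
$$

*Proof.* We first evaluate the stationary policy. By (2) and (5),
$$
P_k:=\sum_{j<k}F^jHH^\top(F^j)^\top=kW^\top W+O(1).
$$
Fix $E\succ0$. Then $d_0$ eigenvalues of $E^{-1}+P_k$ are of order $k+1$, and the others are bounded above and away from zero. Since the powers of $F$ are bounded, (1) shows that (6) with $v=0$ and $y_0=y$ satisfies
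$$
c(k+1)^{-d/2}e^{-C|y|^2}\le\widetilde{\mathbb E}e^{-\langle y_k,Ey_k\rangle/2}\le C(k+1)^{-d/2},\tag{9}
$$
with constants independent of $y$. In particular, $\log Z_N^{\pi_\star}=-\frac d2\log N+O(1)$.

We next evaluate the optimal cost. Comparing the quadratic terms in $J_k\le J_k^{\pi_\star}$, again using (1), gives
$$
E_k\succeq(F^k)^\top(E_0^{-1}+P_k)^{-1}F^k.
$$
Hence $e_k:=WE_kW^\top$ satisfies $e_k\succeq c(k+1)^{-1}I$.

Since $E_k\to0$, we have
$$
(I+E_kD)^{-1}E_k=E_k^{1/2}\big(I+E_k^{1/2}DE_k^{1/2}\big)^{-1}E_k^{1/2}\preceq(1+o(1))E_k.
$$
By (8) and $\|F_s\|<1$, the lower-right block of $E_k$ decays geometrically. So do the off-diagonal blocks, because $E_k$ is PSD and bounded. Thus $E_k=W^\top e_kW+O(r^k)$ for some $r<1$, and
$$
e_{k+1}=\Omega^\top(e_k^{-1}+WDW^\top)^{-1}\Omega+O(r^k).
$$
Both $e_k^{-1}$ and $e_{k+1}^{-1}$ are $O(k)$, so inversion gives
$$
e_{k+1}^{-1}=\Omega^\top(e_k^{-1}+WDW^\top)\Omega+O(k^2r^k).
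$$
By (2) and (5), $e_k^{-1}=k(1-b)I+O(1)$. Since $e_k\succ0$ and $e_k\to0$, this forces $b<1$.

The second identity in (8) now yields
$$
\theta\big(\rho_\star-\Gamma_\theta(\Lambda_k)\big)=\frac d{2(1-b)k}+O(k^{-2}).
$$
Summing over $k$ and using $1/(1-b)=1+\kappa$, we obtain, for every policy,
$$
\theta\Delta_N^\pi(y_0)=\log Z_N^\pi+\tfrac d2(1+\kappa)\log N+O(1).\tag{10}
$$
Taking $\pi=\pi_\star$ completes the proof. ∎

### B. A Lower Bound for All Policies

We shift the noise so that it cancels the lasting effect of the input. The shift must be causal and must not depend on the horizon. The following lemma provides such a shift with squared gain arbitrarily close to $b$.

**Lemma IV.3.** Let $b'>b$. There exist real matrices $\Theta_0,\dots,\Theta_q$ and a constant $C_1$ with the following property. For any sequence $(v_t)_{t\ge0}$, extended by zero to $t<0$, the sequence $\eta_t:=\sum_{j=0}^q\Theta_jv_{t-j}$ satisfies, for all $N$,
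$$
\sum_{t<N}|\eta_t|^2\le b'\sum_{t<N}|v_t|^2,\qquad\Big|\sum_{t<N}F^{N-1-t}(Gv_t+H\eta_t)\Big|^2\le C_1\sum_{t<N}|v_t|^2.\tag{11}
$$

*Proof.* The matrix $\Theta_*:=-H^\top hh^*G/(h^*HH^\top h)$ satisfies $\|\Theta_*\|^2=b$ and $h^*(G+H\Theta_*)=0$. We construct a real matrix polynomial $\Theta(s)=\sum_j\Theta_js^j$ such that $\Theta(\bar\omega)=\Theta_*$ and $\|\Theta(s)\|^2\le b'$ for $|s|=1$.

If $\omega$ is real, take $h$ real and $\Theta\equiv\Theta_*$. Otherwise, take
$$
f(s)=\frac{s-\omega}{\bar\omega-\omega}\Big(\frac{1+\omega s}2\Big)^{q-1},\qquad\Theta(s)=f(s)\Theta_*+\overline{f(\bar s)}\;\overline{\Theta_*}.
$$
Then $f(\bar\omega)=1$ and $f(\omega)=0$. On the unit circle, $|f|\le1+\varepsilon$ in a neighborhood of $\bar\omega$ that does not depend on $q$. Outside any such neighborhood, $f\to0$ uniformly as $q\to\infty$. Hence $\sup_{|s|=1}(|f(s)|+|f(\bar s)|)\to1$, and a large $q$ suffices.

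Parseval's identity, applied to the sequence $v$ truncated at time $N$, gives the first bound in (11).

The sum in the second bound equals $\sum_{t<N}\Psi_{N-1-t}v_t$, where
$$
\Psi_i=F^iG+\sum_{j\le\min\{i,q\}}F^{i-j}H\Theta_j.
$$
We have $h^*\Psi_q=\omega^qh^*(G+H\Theta(\bar\omega))=0$. Since $\Psi_q$ is real, $W\Psi_q=0$. Hence $\Psi_i=F^{i-q}\Psi_q$ decays geometrically for $i\ge q$, and the Cauchy–Schwarz inequality gives the claim. ∎

**Theorem IV.4.** Under Assumption III.1, for every policy $\pi$, initial state $y_0$, and $\varepsilon>0$, the set of horizons $N$ such that
$$
\theta\Delta_N^\pi(y_0)\le(\kappa_\star-\varepsilon)\log N\tag{12}
$$
has density zero.

*Proof.* Choose $\gamma>\kappa$ such that
$$
\tfrac d2\kappa-(d/2-1)_+\,\gamma\ge\kappa_\star-\varepsilon/2.
$$
Set $\bar b=\gamma/(1+\gamma)$, and apply Lemma IV.3 with some $b'\in(b,\bar b)$. Fix $k$ so large that $\|E_k\|\le1/2$ and $1-2C_1\|E_k\|\ge b'/\bar b$.

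We first bound the cost in terms of a martingale. In (6), write $\xi_t=\eta_t+\zeta_t$, and let $\mathbb Q$ be the law under which the $\zeta_t$ are independent standard Gaussian matrices. Since $\eta_t$ is known at time $t$, the density of the tilted law with respect to $\mathbb Q$ on the first $N$ stages is
$$
\exp\Big(-\sum_{t<N}\big(\langle\eta_t,\zeta_t\rangle+\tfrac12|\eta_t|^2\big)\Big).
$$
Let $\hat y_{t+1}=F\hat y_t+H\zeta_t$ with $\hat y_0=y_0$. By (11), $|y_N-\hat y_N|^2\le C_1\sum_{t<N}|v_t|^2$. Therefore,
$$
\begin{aligned}
\sum_{t<N}|v_t|^2-\langle y_N,E_ky_N\rangle&\ge(1-2C_1\|E_k\|)\sum_{t<N}|v_t|^2-|\hat y_N|^2\\
&\ge\frac1{\bar b}\sum_{t<N}|\eta_t|^2-|\hat y_N|^2.
\end{aligned}
$$
Since $1/\bar b-1=1/\gamma$, inequality (7) gives
$$
Z_{N+k}^\pi\ge c\,\mathbb E_{\mathbb Q}\big[L_N^{-\gamma}\phi_N\big],\tag{13}
$$
where
$$
\phi_N:=e^{-|\hat y_N|^2/2},\qquad L_N:=\exp\sum_{t<N}\Big(\frac{\langle\eta_t,\zeta_t\rangle}\gamma-\frac{|\eta_t|^2}{2\gamma^2}\Big).
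$$
Under $\mathbb Q$, the process $L$ is a positive martingale with $L_0=1$, and $\hat y$ is the uncontrolled process in (9).

We next show that $L$ cannot be large at most visits of $\hat y$ near the origin. Let $\mathcal I\subseteq\{n,\dots,2n-1\}$ be nonempty, and set
$$
Y:=\sum_{N\in\mathcal I}\phi_N,\qquad m_n:=\sum_{j=1}^nj^{-d/2}.
$$
The lower bound in (9) gives $\mathbb E_{\mathbb Q}Y\ge c|\mathcal I|n^{-d/2}$. The upper bound and the Markov property give $\mathbb E_{\mathbb Q}Y^2\le Cm_n\mathbb E_{\mathbb Q}Y$. Hence
$$
a:=\frac{4\,\mathbb E_{\mathbb Q}Y^2}{(\mathbb E_{\mathbb Q}Y)^2}\le\frac{Cm_nn^{d/2}}{|\mathcal I|}.
$$
By the Cauchy–Schwarz and Ville inequalities,
$$
\mathbb E_{\mathbb Q}\big[Y\,\mathbf 1\{\sup\nolimits_tL_t\ge a\}\big]\le\big(\mathbb E_{\mathbb Q}Y^2/a\big)^{1/2}=\tfrac12\mathbb E_{\mathbb Q}Y.
$$
Summing (13) over $\mathcal I$ and restricting to the complementary event yields
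$$
\max_{N\in\mathcal I}Z_{N+k}^\pi\ge c\,a^{-\gamma}n^{-d/2}.
$$

Finally, $\log(m_nn^{d/2-1})=((d/2-1)_++o(1))\log n$. Thus (10) and the choice of $\gamma$ give, uniformly in $\mathcal I$,
$$
\max_{N\in\mathcal I}\theta\Delta_{N+k}^\pi(y_0)\ge\big(\kappa_\star-\varepsilon/2-o(1)\big)\log n-\gamma\log\frac n{|\mathcal I|}.
$$
Let $\mathcal I$ consist of those $N\in[n,2n)$ for which the horizon $N+k$ satisfies (12). If it is nonempty, then $\gamma\log(n/|\mathcal I|)\ge(\varepsilon/2-o(1))\log n$. Hence $|\mathcal I|=o(n)$, and summing over dyadic intervals proves the theorem. ∎

Call a policy *decentralized* if each column of $u_t$ depends only on the history of the same column of the state. Call it *linear* if $u_t$ is a linear function of $(y_0,\dots,y_t)$, possibly coupling the columns.

**Corollary IV.5.** Suppose that Assumption III.1 holds and that $\pi$ is decentralized or linear. For every $\varepsilon>0$,
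$$
\theta\Delta_N^\pi(0)\ge\big(\tfrac d2\kappa-\varepsilon\big)\log N
$$
outside a set of horizons of density zero.

*Proof.* Under a decentralized policy the copies are independent, so their gaps add. Apply Theorem IV.4 to each copy, for which $d=d_0\le2$.

A linear policy started at zero has the form $u=\mathcal K(w)$, with $\mathcal K$ linear and strictly causal. For a diagonal $p\times p$ sign matrix $\mathsf D$, the map $w\mapsto\mathcal K(w\mathsf D)\mathsf D$ gives the same cost distribution. Averaging these maps over $\mathsf D$ removes all coupling between columns. Past disturbances can be recovered from past states and inputs, so the average is a decentralized policy. Since $e^{\theta S_N}$ is convex in $\mathcal K$, its cost is no larger than that of $\pi$ at any horizon. ∎

### C. A Matching Nonlinear Policy

For $d\le2$, Theorems IV.2 and IV.4 already match. For $d\ge3$, we use the fact that $|z|^{-2\alpha}$ is superharmonic on $\mathbb R^d$ when $0<\alpha<d/2-1$. Define the regularized potentials
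$$
\sigma(z):=\sigma_0+|z|^2,\qquad g_j(z):=\log\Big(1+\Big(\frac{\delta(j+1)}{\sigma(z)}\Big)^\alpha\Big).
$$

**Lemma IV.6.** Let $d\ge3$, $0<\alpha<d/2-1$, and $\gamma,\varepsilon>0$. There exist $\sigma_0\ge1$, $\delta\in(0,1]$, $\varepsilon_0\in(0,1/2]$, and $C$ with the following property.

Let $j\ge0$, $z\in\mathbb R^d$, and $s\in[0,1/2]$, and let $V$ be symmetric with $\|V-I\|\le\varepsilon_0$. Let $z'$ be Gaussian with mean $\bar z$ and covariance $V'$, where $|\bar z-z|\le s|z|$ and $\|V'-V\|\le2s$. Set $a=\nabla g_{j+1}(z)$ and
$$
r:=g_{j+1}(z')-g_j(z)-\langle a,z'-z\rangle+\tfrac12\langle a,Va\rangle.\tag{14}
$$
Then $\log\mathbb E e^{\gamma r}\le\varepsilon/(j+1)+Cs^2$.

The proof is a Taylor expansion and is given in the Appendix.

**Theorem IV.7.** Under Assumption III.1, for every $\varepsilon>0$ there is a policy $\pi$ such that, for every initial state,
$$
\theta\Delta_N^\pi(y_0)\le(\kappa_\star+\varepsilon)\log N+O(1).
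$$
If $\omega$ is real, $u_t$ can be chosen as a function of $(t,y_t)$. Consequently,
$$
\inf_\pi\limsup_{N\to\infty}\frac{\Delta_N^\pi(y_0)}{\log N}=\min\Big\{\frac d2,1\Big\}\frac\kappa\theta.\tag{15}
$$

*Proof.* If $d\le2$ or $b=0$, take $\pi=\pi_\star$. Otherwise, choose $b'\in(0,b)$ and $\alpha\in(0,d/2-1)$ so that $\gamma:=b'/(1-b')$ satisfies
$$
\gamma\alpha\ge\kappa(d/2-1)-\varepsilon/2.
$$
Apply Lemma IV.6 with $\varepsilon/2$ in place of $\varepsilon$.

We first define the policy. Divide time into blocks $\mathcal T_j=\{jm,\dots,jm+m-1\}$, and set
$$
z_j:=m^{-1/2}\Omega^{-jm}Wy_{jm}\in\mathbb R^{d_0\times p}\cong\mathbb R^d.
$$
The input and noise Gramians of a block are
$$
U_j:=\frac1m\sum_{t\in\mathcal T_j}\Omega^{-t-1}WGG^\top W^\top\Omega^{t+1},\qquad V_j:=\frac1m\sum_{t\in\mathcal T_j}\Omega^{-t-1}WHH^\top W^\top\Omega^{t+1}.
$$
They act on $\mathbb R^{d_0\times p}$ by left multiplication. By (2) and (5), we can fix $m$ such that $\|V_j-I\|\le\varepsilon_0$ and $U_j\succeq b'V_j$ for all $j$. If $\omega$ is real, $m=1$ suffices, and $b'=b$ is also allowed.

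With $a_j:=\nabla g_{j+1}(z_j)$ and $\mu_j:=-\gamma V_ja_j$, apply
$$
v_t=m^{-1/2}G^\top W^\top\Omega^{t+1}U_j^{-1}\mu_j,\qquad t\in\mathcal T_j.\tag{16}
$$
In the tilted system, $z_{j+1}$ then has conditional law $\mathcal N(z_j+\mu_j,V_j)$, and
$$
\sum_{t\in\mathcal T_j}|v_t|^2=\langle\mu_j,U_j^{-1}\mu_j\rangle\le\frac1{b'}\langle\mu_j,V_j^{-1}\mu_j\rangle.
$$

We next bound the cost at horizon $nm$. Fix $\tau\ge4$ so large that $\frac12\langle y_{nm},E_0y_{nm}\rangle\ge|z_n|^2/\tau$ for all $n$ and all states. Let $\mathbb E^0$ refer to the walk started at $z_0$ with independent increments $\mathcal N(0,V_j)$. Changing to this law in (7), and using $1/b'-1=1/\gamma$, gives
$$
\begin{aligned}
Z_{nm}^\pi&\le\mathbb E^0\exp\Big(-\gamma\sum_{j<n}\big(\langle a_j,z_{j+1}-z_j\rangle-\tfrac12\langle a_j,V_ja_j\rangle\big)-\frac{|z_n|^2}\tau\Big)\\
&=\mathbb E^0\exp\Big(\gamma\sum_{j<n}r_j+\gamma g_0(z_0)-\gamma g_n(z_n)-\frac{|z_n|^2}\tau\Big),
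\end{aligned}
$$
where $r_j$ is (14) with $(z,z',V)=(z_j,z_{j+1},V_j)$. We have $g_0\le\log2$ and
$$
e^{-\gamma g_n(z)}\le\big(\sigma(z)/(\delta n)\big)^{\gamma\alpha}\le Cn^{-\gamma\alpha}e^{|z|^2/(2\tau)}.
$$
Therefore,
$$
Z_{nm}^\pi\le Cn^{-\gamma\alpha}\,\mathbb E^0\Big[e^{\gamma\sum_{j<n}r_j}\,e^{-|z_n|^2/(2\tau)}\Big].
$$

Reweight the law of the walk by $e^{-|z_n|^2/(2\tau)}$. By (1), the normalizing constant is at most $Cn^{-d/2}$. The reweighted process is Markov, with transitions
$$
\mathcal N\big(z_j-\Xi_jz_j,\ V_j-\Xi_jV_j\big),\qquad\Xi_j:=V_j\Big(\tau I+\sum_{i=j}^{n-1}V_i\Big)^{-1}.
$$
Since $\frac12I\preceq V_i\preceq\frac32I$, we have $\|\Xi_j\|\le s_j:=3/(n-j+8)$. Lemma IV.6 applies conditionally at every step, and $\sum_js_j^2$ is bounded uniformly in $n$. It follows that
$$
Z_{nm}^\pi\le Cn^{-d/2-\gamma\alpha+\varepsilon/2}.
$$

Finally, $J_N^\pi$ is nondecreasing in $N$, so $Z_N^\pi\le e^{\theta m\rho_\star}Z_{m\lceil N/m\rceil}^\pi$. By (10),
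$$
\theta\Delta_N^\pi(y_0)\le\big(\tfrac d2\kappa-\gamma\alpha+\tfrac\varepsilon2\big)\log N+O(1)\le(\kappa+\varepsilon)\log N+O(1).
$$
Together with Theorem IV.4, this proves (15). ∎

## V. Arbitrary Sublinear Gaps on the Half-Line

We now return to the general setting of [1], where the unavoidable gap can be much larger. Let $\theta=1$ and $\mathcal X=\mathbb R_{\ge0}$, and consider
$$
x_{t+1}\mid(x_t,u_t)\sim\operatorname{Poisson}\big((1+u_t)/2\big),\qquad x_t\le u_t\le2x_t.\tag{17}
$$
With $u-3x/2$ as the input, these are scalar dynamics and constraints of the form in [1, Example III.7]. We replace the linear cost of that example by a convex, positively homogeneous one.

### A. A Family of Costs

Let $\psi:[0,\log2]\to\mathbb R_{\ge0}$ be convex and positive away from zero. Suppose that $\psi(0)=\psi'(0)=0$ and that $\psi'$ is Lipschitz with constant $1/2$. Define
$$
\nu(\lambda):=\frac{e^\lambda-1}2,\qquad\varphi(\lambda):=\lambda+\psi(\log2-\lambda),
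$$
$$
\ell(x,u):=\max_{0\le\lambda\le\log2}\big\{\varphi(\lambda)x-\nu(\lambda)u\big\}.\tag{18}
$$

**Proposition V.1.** Problem (17)–(18) has the affine Bellman property with $\mathcal D_1=\mathbb R_{\ge0}$ and continuous $\Phi_1,\Gamma_1$. It is cost observable in the sense of [1, Assumption IV.1] with $N_{\mathrm d}=1$, and its unique fixed point is $\lambda_\star=\log2$. Moreover, $\Gamma_1=\nu$, and $\delta_k:=\log2-\lambda_k$ satisfies
$$
\delta_0=\log2,\qquad\delta_{k+1}=\delta_k-\psi(\delta_k).\tag{19}
$$

*Proof.* Taking $\lambda=0$ in (18) gives $\ell(x,u)\ge\psi(\log2)x$, which proves nonnegativity and observability. Also, $\mathcal R_1(\lambda x_{t+1}\mid x,u)=(1+u)\nu(\lambda)$.

On $[0,\log2]$, we have $1/2\le\varphi'\le1$ and $\varphi''\le1/2$ almost everywhere. Hence $\varphi'/\nu'=2e^{-\lambda}\varphi'$ is nonincreasing, is at most $2$, and equals $1$ at $\log2$. For $\lambda$ in this interval, the input $u=x\varphi'(\lambda)/\nu'(\lambda)$ is therefore admissible, and the maximum in (18) for this input is attained at $\lambda$. Since $\ell(x,u)+\nu(\lambda)u\ge\varphi(\lambda)x$ for all $u$, we obtain $\Phi_1(\lambda)=\varphi(\lambda)$.

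For $\lambda>\log2$, the input $u=x$ remains optimal, and
$$
\Phi_1(\lambda)=\log2+e^{\lambda-\log2}-1>\lambda.
$$
All the claims follow from these formulas. ∎

### B. Incompatibility of Two Horizons

**Lemma V.2.** For every initial state $x$, there is $c_*\in(0,1]$ such that every policy satisfies, for all $t\ge1$ and $k'>k\ge0$,
$$
2\Delta_{t+k}^\pi(x)+2\Delta_{t+k'}^\pi(x)\ge c_*t(\delta_k-\delta_{k'})-t\delta_k^2-2t(t+x)\psi(\delta_k)-3.\tag{20}
$$

*Proof.* Let $\mathbb P$ be the law of $(x_0,\dots,x_t)$ under $\pi$. Let $\mathbb Q$ be the law of the chain with transitions $\operatorname{Poisson}(1+x_i)$, and set
$$
A_t:=S_t+\log\frac{d\mathbb P}{d\mathbb Q}.
$$
This variable is $\mathbb Q$-integrable, since $|A_t|\le C\sum_{i\le t}(1+x_i)$.

At stage $i$, let $\lambda=\log\big(2(1+x_i)/(1+u_i)\big)\in[0,\log2]$. The log-likelihood increment is $-\lambda x_{i+1}+(1+u_i)\nu(\lambda)$, while (18) gives $\ell(x_i,u_i)\ge\lambda x_i-\nu(\lambda)u_i$. Their sum has conditional $\mathbb Q$-mean at least $\nu(\lambda)-\lambda\ge\frac12-\log2$. Hence
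$$
\mathbb E_{\mathbb Q}A_t\ge t\big(\tfrac12-\log2\big).
$$

For $j\in\{k,k'\}$, define $Y_j:=A_t+J_j(x_t)-J_{t+j}(x)$. Using $\mathbb E_{\mathbb Q}x_t=x+t$ and $\nu(\lambda_i)=e^{-\delta_i}-\frac12$, we obtain
$$
\begin{aligned}
\mathbb E_{\mathbb Q}Y_j&\ge\sum_{i=j}^{j+t-1}\big(1-e^{-\delta_i}-\delta_j\big)-x(\delta_j-\delta_{j+t})\\
&\ge-\tfrac12t\delta_k^2-t(t+x)\psi(\delta_k).
\end{aligned}
$$
The last step uses $1-e^{-\delta}\ge\delta-\delta^2/2$ and $\delta_j-\delta_{j+t}\le t\psi(\delta_k)$.

On the other hand, (3) gives $\mathbb E_{\mathbb Q}e^{Y_j}\le e^{\Delta_{t+j}^\pi(x)}$. By Jensen's inequality, $\mathbb E_{\mathbb Q}(Y_j)_+\le\Delta_{t+j}^\pi(x)+\log2$. Since $|Y|=2Y_+-Y$,
$$
\mathbb E_{\mathbb Q}|Y_j|\le2\Delta_{t+j}^\pi(x)+2\log2+\tfrac12t\delta_k^2+t(t+x)\psi(\delta_k).\tag{21}
$$

The difference $Y_{k'}-Y_k$ equals $(\delta_k-\delta_{k'})x_t$ plus a constant. It remains to show that $x_t$ fluctuates on the scale $t$. Under $\mathbb Q$,
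$$
\operatorname{Var}(x_t)=\sum_{i<t}(1+x+i)\ge t^2/2.
$$
The Poisson moments satisfy $\mathbb E_{\mathbb Q}[x_{i+1}^r\mid x_i]\le x_i^r+C(1+x_i)^{r-1}$ for $r=1,\dots,4$. Induction on $r$ gives $\mathbb E_{\mathbb Q}x_t^4\le Ct^4$. With $X=x_t-\mathbb E_{\mathbb Q}x_t$, Hölder's inequality gives, for every real $a$,
$$
\mathbb E_{\mathbb Q}|x_t-a|\ge\tfrac12\mathbb E_{\mathbb Q}|X|\ge\frac{(\mathbb E_{\mathbb Q}X^2)^{3/2}}{2(\mathbb E_{\mathbb Q}X^4)^{1/2}}\ge c_*t.
$$
Thus $\mathbb E_{\mathbb Q}|Y_k|+\mathbb E_{\mathbb Q}|Y_{k'}|\ge c_*t(\delta_k-\delta_{k'})$. Combining this with (21) and $4\log2<3$ proves (20). ∎

**Theorem V.3.** Consider the problems (17)–(18).

(i) For every $g:\mathbb N\to[1,\infty)$ with $g(N)=o(N)$, there is a choice of $\psi$ such that, for every policy and every initial state,
$$
\limsup_{N\to\infty}\frac{\Delta_N^\pi(x)}{g(N)}=\infty.
$$

(ii) For every $a\in(0,1)$, there is a choice of $\psi$ such that, for every initial state, $\Delta_N^{\pi_\star}(x)=O(N^{1-a})$, while every policy satisfies $\limsup_N\Delta_N^\pi(x)/N^{1-a}>0$.

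*Proof.* We first prove (i). For $i\ge2$, let $\varepsilon_i=4^{-i}$. Choose $s_i>0$ recursively, with $s_2\le1/8$ and $s_{i+1}\le s_i/2$, so small that $T_i:=1/(s_i\varepsilon_i)$ satisfies
$$
g(N)\le\varepsilon_i^3N\qquad\text{for all }N\ge\sqrt{T_i}.
$$
The function
$$
\psi(\delta):=\sum_{i\ge2}s_i(\delta-\varepsilon_i)_+^2
$$
has the required properties. Moreover,
$$
\psi(\delta)\ge\frac{\varepsilon_i}{T_i}\quad\text{for }\delta\ge2\varepsilon_i,\qquad\psi(\delta)\le\frac{32\varepsilon_i}{T_i}\quad\text{for }\delta\le4\varepsilon_i.
$$

Let $k$ and $k'$ be the first indices with $\delta_k\le4\varepsilon_i$ and $\delta_{k'}\le2\varepsilon_i$. By (19), $k'\le T_i/\varepsilon_i+1$. Since $\delta\mapsto\delta-\psi(\delta)$ is increasing and $T_i\ge128$, we also have $\delta_k\ge4\varepsilon_i-\psi(4\varepsilon_i)\ge3\varepsilon_i$. Hence $\delta_k-\delta_{k'}\ge\varepsilon_i$.

Take $t=\lfloor c_*T_i/512\rfloor$. For large $i$, we have $t\ge\max\{x,\sqrt{T_i}\}$, and each of $t\delta_k^2$ and $2t(t+x)\psi(\delta_k)$ is at most $c_*t\varepsilon_i/4$. The right side of (20) is then at least $c_*t\varepsilon_i/2-3$. Both horizons in (20) lie in $[\sqrt{T_i},\,2T_i/\varepsilon_i]$, so one of them, say $N$, satisfies
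$$
\Delta_N^\pi(x)\ge c\,\varepsilon_i^2N-1\ge(c/\varepsilon_i-1)\,g(N).
$$
Letting $i\to\infty$ proves (i).

For (ii), take $\psi(\delta)=s\delta^{1+1/a}$ with $s>0$ small. By (19), $\delta_{k+1}^{-1/a}-\delta_k^{-1/a}\to s/a$. Hence $\delta_k\sim(sk/a)^{-a}$ and $\psi(\delta_k)\sim a\delta_k/k$. By (4),
$$
\Delta_N^{\pi_\star}(x)\le\sum_{k<N}(1-e^{-\delta_k})+\delta_Nx=O(N^{1-a}).
$$
With $k'=2k$ and $t=\lfloor\gamma k\rfloor$, the right side of (20) equals
$$
t\delta_k\big[c_*(1-2^{-a})-2a\gamma+o(1)\big]-3.
$$
For a small fixed $\gamma>0$, this is at least $ck^{1-a}$ for large $k$. Both horizons lie in $[k,3k]$, which proves (ii). ∎

## VI. An Explicit LEQG Example

Let $n_x=n_u=1$, $A=1/2$, $B=Q=\Sigma=1$, $R=12$, and $\theta=1/6$. Then
$$
\mathcal D_\theta=[0,3),\qquad\Phi_\theta(\Lambda)=\frac4{4-\Lambda},\qquad\Lambda_k=\frac{2k}{k+1},\qquad\Lambda_\star=2.
$$
Moreover, $K=1/6$, $T=3$, $F=1$, $G^2=3/2$, and $H^2=3$. Assumption III.1 holds with $d=p$, $b=1/2$, and $\kappa=1$. The physical closed loop has $A-BK=1/3$, so only the tilted system is marginal.

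Here $\rho_\star=3p\log3$. The recursion for $c_N$ and formula (1) give
$$
J_N(0)=N\rho_\star-3p\log\frac{(N+1)(N+2)}2,\qquad J_N^{\pi_\star}(0)=N\rho_\star-3p\log(2N+1).
$$
Consequently,
$$
\Delta_N^{\pi_\star}(0)=3p\log\frac{(N+1)(N+2)}{2(2N+1)}\sim3p\log N.
$$
By (15), the infimum of the coefficient over all policies is $3\min\{p,2\}$. It stays bounded as the number of copies grows.

For $p\ge3$, the policy (16) with $b'=b$ becomes
$$
u_t=-\Big(\frac16-\frac{2\alpha\chi_t}{3\sigma_0+|y_t|^2}\Big)y_t,\qquad\chi_t=\Big[1+\Big(\frac{3\sigma_0+|y_t|^2}{3\delta(t+2)}\Big)^\alpha\Big]^{-1}.
$$
It lowers the common feedback gain when the total energy of the copies is small compared with the elapsed time.

To obtain an instance with $d=2p$ and $\kappa=1$, replace $A$ by $\frac12\Omega$ for a planar rotation $\Omega$ with nonreal eigenvalues, and replace the other data by the same multiples of $I$.

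**Remark VI.1.** For $\theta\le0$, [1, Theorem IV.5] bounds $\Delta_N^{\pi_\star}(0)$ by $N_{\mathrm d}\rho_\star/\beta$, where $\beta$ is the largest number in $[0,1]$ with $\Lambda_{N_{\mathrm d}}\succeq\beta\Lambda_\star$. This bound also fails at subcritical positive risk parameters. In the scalar example, for $0<\theta<1/6$, we have $N_{\mathrm d}=1$, $\beta\ge1/2$, and $\rho_\star\le3p\log3$. As $\theta\uparrow1/6$, the smallest fixed point tends to $2$, so the gap at each fixed $N$ tends to the value above. Hence $\sup_N\Delta_N^{\pi_\star}(0)\to\infty$, while $N_{\mathrm d}\rho_\star/\beta$ stays bounded.

## VII. Conclusion

Under risk aversion, the $o(N)$ suboptimality bound for control on proper cones cannot be improved in general, even with cost observability, a unique fixed point, and history-dependent policies. For critical LEQG problems with one simple marginal mode, we determined the optimal coefficient of $\log N$ in the gap. The stationary policy attains this coefficient when $d\le2$. When $d\ge3$ and $\kappa>0$, nonlinear coupling gives a strictly smaller coefficient than the stationary policy. We have not determined whether the infimum in (15) is attained in that case. The optimal coefficient for several marginal modes with different ratios $b$ also remains open.

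## Appendix: Proof of Lemma IV.6

In this proof, $C$ depends only on $d,\alpha,\gamma$. Write $g=g_{j+1}=\log(1+f)$, where $f=(\delta(j+2)/\sigma)^\alpha$, and let $\chi=f/(1+f)$.

As a function of $\log\sigma$, the first three derivatives of $g$ are bounded by $C\chi$. Also, $\|\nabla^i\log\sigma\|\le C\sigma^{-i/2}$. Hence, for $i=1,2,3$ and every point $\tilde z$,
$$
\|\nabla^ig(\tilde z)\|\le C\chi(\tilde z)\sigma(\tilde z)^{-i/2},\qquad\chi(\tilde z)\le\chi(z)\max\Big\{1,\frac{\sigma(z)}{\sigma(\tilde z)}\Big\}^\alpha.\tag{22}
$$

Set $\zeta=z'-\bar z$ and $\mu=\chi(z)/\sigma(z)\le1/\sigma_0$. On the segment from $z$ to $\bar z$, we have $\sigma\ge\sigma(z)/4$. Since $\sqrt\sigma\ge1$ is $1$-Lipschitz, on the segment from $\bar z$ to $z'$ we have $\sigma\ge\sigma(z)/(4(1+|\zeta|)^2)$.

Decompose $g(z')-g(z)-\langle a,z'-z\rangle=I_1+I_2+I_3$, where
$$
\begin{aligned}
I_1&=g(\bar z)-g(z)-\langle a,\bar z-z\rangle,\\
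I_2&=\langle\nabla g(\bar z)-a,\zeta\rangle,\\
I_3&=g(\bar z+\zeta)-g(\bar z)-\langle\nabla g(\bar z),\zeta\rangle.
\end{aligned}
$$
By (22), $|I_1|\le Cs^2$, and $I_2$ is a centered Gaussian variable with variance at most $Cs^2$. Taylor's theorem and (22) also give
$$
|I_3|\le C\min\big\{|\zeta|,\ \mu(1+|\zeta|)^{2\alpha+4}\big\},
$$
$$
\big|I_3-\tfrac12\langle\zeta,\nabla^2g(\bar z)\zeta\rangle\big|\le C\mu\sigma_0^{-1/2}(1+|\zeta|)^{2\alpha+6}.
$$
Since $\|\nabla^2g(\bar z)-\nabla^2g(z)\|\le C\mu s$ and $\|V'-I\|\le\varepsilon_0+2s$, it follows that
$$
\mathbb EI_3\le\tfrac12\operatorname{tr}\nabla^2g(z)+C\mu\big(\sigma_0^{-1/2}+\varepsilon_0+s\big).
$$
The inequality $e^x\le1+x+x^2e^{|x|}$ and the two bounds on $|I_3|$ give
$$
\log\mathbb Ee^{2\gamma I_3}\le2\gamma\,\mathbb EI_3+C\mu^2.
$$

The remaining terms of (14) satisfy
$$
\langle a,Va\rangle\le|a|^2+C\varepsilon_0\mu,\qquad g_{j+1}(z)-g_j(z)\le\frac{\alpha\chi(z)}{j+1}.
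$$
With $\vartheta:=\alpha(d-2-2\alpha)/2>0$, direct differentiation gives
$$
\tfrac12\big(\operatorname{tr}\nabla^2g(z)+|a|^2\big)=\frac{\operatorname{tr}\nabla^2f(z)}{2(1+f(z))}=\alpha\mu\Big(-d+2(\alpha+1)\frac{|z|^2}{\sigma(z)}\Big)\le-2\vartheta\mu.
$$

Separate $I_2$ and $I_3$ by the Cauchy–Schwarz inequality, and use $\mu s\le\mu^2+s^2$ and $\mu^2\le\mu\sigma_0^{-1/2}$. The preceding estimates give
$$
\frac1\gamma\log\mathbb Ee^{\gamma r}\le\frac{\alpha\chi(z)}{j+1}-2\vartheta\mu+C\mu\big(\sigma_0^{-1/2}+\varepsilon_0\big)+Cs^2.
$$
Choose $\sigma_0$ and $\varepsilon_0$ so that $C(\sigma_0^{-1/2}+\varepsilon_0)\le\vartheta$. The right side is then at most
$$
\chi(z)\Big(\frac\alpha{j+1}-\frac\vartheta{\sigma(z)}\Big)+Cs^2.
$$
The first term is positive only if $\sigma(z)>\vartheta(j+1)/\alpha$. In that case, $\chi(z)\le f(z)\le(2\alpha\delta/\vartheta)^\alpha$. Choosing $\delta$ so that $\gamma\alpha(2\alpha\delta/\vartheta)^\alpha\le\varepsilon$ completes the proof. ∎
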